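# Neural Distributional Regression under Hidden Noise: The Minimax Exponent of Noisy Composition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical composition model, the estimation rate is set by the ratio of smoothness to the number of inputs at the hardest node. We show that this rule changes when the hidden nodes are random. Consider a fixed number of unobserved nodes, each with its own nondegenerate noise and a conditional distribution function of smoothness at least one. A bounded response is read out from them under a bounded-variation condition. We determine the minimax rate in energy distance, up to logarithmic factors. If every node is $\beta$-smooth and reads $d\ge2$ covariates, the rate is $n^{-2\beta/(2\beta+d)}$, however many other nodes it reads and whatever the response dimension. For $k$ nodes with one covariate each, the effective smoothness is exactly $\beta-\frac12+\frac1{2k}$. An estimator built from sparse ReLU networks attains these rates without knowing the graph. When the response is a scalar $\beta$-smooth node that reads no covariates, a sparse ReLU generator minimizing the energy loss also attains the first rate. At $\beta=1$, every linear estimator suffers the full curse of dimensionality.

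## 1 Introduction

A leading statistical explanation for the success of deep networks is composition. Suppose a regression function is assembled from $\beta$-smooth pieces with $t$ inputs each. Networks then estimate it at the rate $n^{-2\beta/(2\beta+t)}$, up to logarithms, whatever the ambient dimension (Schmidt-Hieber, 2020; Kohler and Langer, 2021). The explanation requires every piece to be narrow. A single node with many inputs restores the curse of dimensionality.

This theory has recently reached distributional regression, where a generator $g(X,U)$ is fitted by the energy loss (Shen and Meinshausen, 2025). Chai, Fan and Gu (2026) obtain the compositional rate when the conditional quantile function is a composition. Chen, Guo and Shen (2026) treat compositional generators with vector responses. Both count every input of a node, whether it is a covariate, another node or noise.

Many mechanisms are random at every stage. Examples are structural equation models with unobserved mediators, and generators with noise in each layer, which Chai, Fan and Gu describe in their Appendix E without giving rates. Integrating out the hidden variables need not leave a composition of narrow pieces. It is therefore unclear how hard such conditional distributions are to learn, and whether networks adapt to them.

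In this paper, we find the minimax exponent for such models. As an illustration, let $t$ hidden nodes each read their own $d\ge2$ covariates, and let a scalar response read all $t$ nodes. Suppose every conditional distribution function (CDF) is $\beta$-smooth, with $\beta\ge1$. Up to logarithms, the rates for the squared error compare as follows.

| Setting | Rate |
|---|---|
| Best possible if the hidden nodes are instead noiseless | $n^{-2\beta/(2\beta+t\vee d)}$ |
| Chai, Fan and Gu, treating the quantile function as a general $\beta$-smooth function | $n^{-2\beta/(2\beta+td+1)}$ |
| Chen, Guo and Shen, for $\beta$-smooth node maps | $n^{-\beta/(2\beta+(t\vee d)+1)}$ |
| **This paper, upper and lower bound** | $n^{-2\beta/(2\beta+d)}$ |

The number $t$ of noisy inputs has left the exponent. Our findings, all under Condition 4.1 and for a fixed number of nodes, are as follows.

- We give the minimax exponent for any list of node smoothness levels $\beta_v\ge1$ and covariate counts $d_v$. The covariates may enter through unknown compositional features. The upper bound, including its constant, is free of the response dimension.
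- The hardest-node rule can fail. Nodes with a single covariate are jointly harder than any one of them, but they cost at most half a derivative.
- Energy-loss minimization exploits hidden noise. For a scalar smooth output node, a sparse ReLU generator with one noise input attains the exponent computed with one extra covariate at that node. This is optimal in the illustration above. If the minimax exponent is at least $1/2$, minimization over any subclass of the model has estimation error of the minimax order, whatever its number of parameters.
- The gain is not a consequence of smoothness alone. In the illustration with $\beta=1$, no linear estimator beats $n^{-2/(2+td)}$, while networks attain $n^{-2/(2+d)}$ up to logarithms.

### 1.1 Related Works

**Rates under the energy loss.** Huang, Xu and Zhu (2026) bound the risk for Hölder generators. Kunkel, Trabs and Gneiting (2026) show, for isotropic smoothness classes, that the minimax energy risk has the rate of mean regression. The response dimension is already absent from their exponent, but the full covariate dimension remains. Madrid Padilla et al. (2025) regress threshold indicators, and Ren et al. (2026) assume that the target probability functions are compositions. Our half-space estimator follows the idea of regressing indicators, but makes no such assumption.

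**Latent variables and noise injection.** Bos and Schmidt-Hieber (2024) estimate densities of Bayesian networks with observed nodes, at rates that depend on the number of parents. Vandermeulen and Ledent (2021) obtain dimension-free exponents for finite mixtures of product densities. Fathollah Pour and Ashtiani (2022) show that injected noise controls covering numbers under composition. To our knowledge, the minimax exponent with unobserved nonparametric noisy nodes has not been determined.

**Tools.** We use tensor-product multilevel expansions (Smolyak, 1963), applied to networks by Suzuki (2019), and Maurey's sampling argument (Pisier, 1981). Convex hulls of bounded rank-one tensors appear in tensor completion (Ghadermarzy et al., 2019). Lemma A.1 is the classical fact that a Jacobian determinant is a divergence (Evans, 2010, Section 8.1.4). The bound for linear estimators uses the second-moment idea of Donoho et al. (1990). The new step is to combine the Jacobian identity with sampling at each level, and to show that the resulting exponent is exact.

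### 1.2 Organization and Notations

Section 2 gives the setup, Section 3 the estimators and Section 4 the results. The proofs are in the appendices.

**Notation.** For $s=r+\alpha$ with integer $r\ge0$ and $\alpha\in(0,1]$, the norm $\|f\|_{C^s}$ is the largest of the sup-norms of the derivatives of order at most $r$ and the $\alpha$-Hölder constants of those of order $r$. We set $\|f\|_{C^0}=\|f\|_\infty$ and call $f$ $(s,K)$-smooth if $\|f\|_{C^s}\le K$. We write
$$\delta_n(\gamma)=n^{-2\gamma/(2\gamma+1)},\qquad n\ge3 .$$
Constants $C$, and those implied by $\lesssim$, may depend on the parameters $k,\beta_v,d_v,K,p,l,\mathcal P,C_0$ introduced below. They never depend on $n$, the response dimension $q$, the law of $X$ or the latent variable $\Xi$.

## 2 Setup

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$. The covariate $X\in[0,1]^p$ has an arbitrary law $\mu$, and $Y$ lies in the unit ball of $\mathbb R^q$. The target is the conditional law $P^\star_x$ of $Y$ given $X=x$.

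### 2.1 Noisy Composition Models

Fix $K\ge2$ and a finite set $\mathcal P\subset[1,\infty)\times\mathbb N^+$.

**Definition 2.1 (Hierarchical composition model).** The class $\mathcal H(p,0,\mathcal P)$ consists of the coordinate functions. The class $\mathcal H(p,l,\mathcal P)$ consists of $\mathcal H(p,l-1,\mathcal P)$ and all $h(f_1,\dots,f_t)$, where $f_i\in\mathcal H(p,l-1,\mathcal P)$ and $h:[0,1]^t\to[0,1]$ is $(\beta,K)$-smooth for some $(\beta,t)\in\mathcal P$. Put $\gamma_0=\min_{(\beta,t)\in\mathcal P}\beta/t$, with $\gamma_0=\infty$ if $l=0$.

**Definition 2.2 (Noisy composition).** Fix $k\ge1$, numbers $\beta_v\ge1$, and integers $d_v\ge0$ that are not all zero, for $v=1,\dots,k$. The response is generated in four steps.

1. Compute features $W_v=f_v(X)\in[0,1]^{d_v}$, with coordinates in $\mathcal H(p,l,\mathcal P)$.
2. Draw $\Xi$ independently of $X$, in an arbitrary measurable space.
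3. For $v=1,\dots,k$, draw $Z_v\in[0,1]$ from the CDF $z_v\mapsto F_v(Z_1,\dots,Z_{v-1},z_v,W_v;\Xi)$.
4. Draw $Y$ from a kernel $\kappa(\cdot\mid Z,\Xi)$.

All ingredients are measurable and unknown, and $Z$ and $\Xi$ are unobserved. A node may read all earlier nodes, and different nodes may share features. We write $F_v(z,w_v;\xi)$ for $z\in[0,1]^k$, remembering that it depends on $z$ only through $z_1,\dots,z_v$.

### 2.2 Energy Statistics

Index half-spaces by $H=\{y:\theta^\top y\le b\}$. Let $\nu$ be $c_q$ times the product of the uniform law of $\theta$ on the unit sphere and Lebesgue measure for $b\in[-1,1]$, where $c_q=1/\mathbb E|\theta_1|\le\sqrt{\pi q/2}$. On the unit ball, $\int(1_H(y)-1_H(y'))^2d\nu=\|y-y'\|$. This gives the known representation (Baringhaus and Franz, 2004)
$$D(P,Q):=\int\{P(H)-Q(H)\}^2d\nu=\mathbb E\|A-B\|-\tfrac12\mathbb E\|A-A'\|-\tfrac12\mathbb E\|B-B'\|,\tag{2.1}$$
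where $A,A'\sim P$ and $B,B'\sim Q$ are independent. Our error measure is
$$\|P-P^\star\|_2^2=\int D(P_x,P^\star_x)\,\mu(dx).$$
For $q=1$, it is the integrated squared CDF error of Chai, Fan and Gu.

### 2.3 Sparse ReLU Networks

Let $\mathcal N(S,L,B)$ be the ReLU networks on a unit cube with depth at most $L$ and at most $S$ nonzero parameters, each bounded by $B$. Outputs are clipped to $[0,1]$. We use three published facts, for $S,L,B\ge2$ and $u\le1/2$.

- **(N1)** The sup-norm metric entropy of $\mathcal N(S,L,B)$ at radius $u$ is at most $CSL\log(SLB/u)$ (Suzuki, 2019, Lemma 3).
- **(N2)** Multiplication on a fixed bounded square can be approximated within $u$ with depth and size $O(\log(1/u))$ and bounded parameters (Yarotsky, 2017, Proposition 3).
- **(N3)** A $(\beta,K)$-smooth function on $[0,1]^t$ can be approximated uniformly within $u$ with depth $O(\log(1/u))$, size $O(u^{-t/\beta}\log(1/u))$ and bounded parameters (Schmidt-Hieber, 2020, Theorem 5).

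For a sufficiently large constant $C_0$, set
$$\mathcal N_n(\gamma)=\mathcal N\big(n^{1/(2\gamma+1)}\log^{C_0}n,\ C_0\log^2n,\ n^{C_0}\big).$$

## 3 Method

### 3.1 Minimizing the Energy Loss

The energy loss of a conditional law $P$ is
$$\mathsf R_n(P)=\frac1n\sum_{i=1}^nD(P_{X_i},\delta_{Y_i}).$$
For a scalar generator $g(x,U)$ with $U$ uniform on $[0,1]$, let $P^g$ be the induced conditional law. Given independent uniform variables $U_{ij},U'_{ij}$, the simulated loss is
$$\mathsf R_{n,m_1}(g)=\frac1{2nm_1}\sum_{i=1}^n\sum_{j=1}^{m_1}\Big\{|Y_i-g(X_i,U_{ij})|+|Y_i-g(X_i,U'_{ij})|-|g(X_i,U_{ij})-g(X_i,U'_{ij})|\Big\}.$$
Up to a factor of two, this is the objective of Chai, Fan and Gu with two draws per batch. A *$\delta_{\rm opt}$-minimizer* has loss within $\delta_{\rm opt}$ of the infimum over its class.

### 3.2 Half-Space Regression

Let $b_n=\sqrt{2\log(n)/q}$, and fix a minimal sup-norm $1/n$-net of $\mathcal N_n(\gamma)$.

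For each $H$ with $|b|\le b_n$, let $\hat m_H$ be the least squares fit of $1_H(Y_i)$ on $X_i$ over this net, with ties broken in a fixed order. For $|b|>b_n$, put $\hat m_H=1\{b>0\}$. Define
$$\hat P_x=\arg\min_Q\int\{Q(H)-\hat m_H(x)\}^2d\nu,\tag{3.1}$$
where $Q$ ranges over probability laws on the unit ball. These laws form a compact convex subset of $L_2(\nu)$, so (3.1) is a well-defined projection.

## 4 Theoretical Analysis

### 4.1 Main Non-Asymptotic Result

Say that a function on $[0,1]^k$ has *axis variation at most $K$* if its total variation along every segment parallel to a coordinate axis is at most $K$.

**Condition 4.1.** The following hold for every $\xi$.

(a) *(Smooth noisy nodes)* Each $F_v$ vanishes at $z_v=0$, and for all $z,z'$,
$$\|F_v(z,\cdot\,;\xi)\|_{C^{\beta_v}}\le K,\qquad \|F_v(z,\cdot\,;\xi)-F_v(z',\cdot\,;\xi)\|_{C^{\beta_v-1}}\le K\|z-z'\|_1 .$$

(b) *(Read-out)* For every half-space $H$, the function $z\mapsto\kappa(H\mid z,\xi)$ has axis variation at most $K$.

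The inequalities in (a) hold whenever $F_v$ is $(\beta_v,K)$-smooth jointly in $(z,w_v)$. An example, for large enough $K$, is
$$Z_v=\operatorname{sigmoid}\{h_v(W_v,Z_1,\dots,Z_{v-1})+\sigma\varepsilon_v\},$$
with $\beta_v$-smooth $h_v$, independent standard normal $\varepsilon_v$ and fixed $\sigma>0$. No lower bound on densities is needed.

Only Lipschitz dependence on $z$ is required. Earlier nodes may therefore pass through a covariate-free Lipschitz network of any width and depth, whose noise is stored in $\Xi$. Its units do not count toward $k$.

Part (b) holds if $Y$ is affine in $Z$, or is scalar and monotone in each $Z_v$. It also holds, for large enough $K$, if $Y$ is a Lipschitz function of $Z$ plus independent noise whose one-dimensional projections have uniformly bounded densities.

Let $\mathcal M$ be the class of conditional laws from Definition 2.2 that satisfy Condition 4.1. Define
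$$\gamma(\boldsymbol\beta,\mathbf d)=\min_{c:\,d_c\ge1}\ \min_{I\subseteq\{v\ne c:\,d_v=1\}}\frac{\beta_c+\sum_{v\in I}(\beta_v-\frac12)}{d_c+|I|},\qquad \gamma^\star=\gamma_0\wedge\gamma(\boldsymbol\beta,\mathbf d).\tag{4.1}$$

**Theorem 4.2 (Minimax rate).**

(i) For every $q$, every $\mu$ and every $P^\star\in\mathcal M$, the estimator (3.1) with $\gamma=\gamma^\star$ satisfies
$$\mathbb E\|\hat P-P^\star\|_2^2\le\delta_n(\gamma^\star)\log^Cn .$$

(ii) Suppose $\mu$ is uniform, $p\ge\sum_vd_v$, and $p\ge t$ for all $(\beta,t)\in\mathcal P$. Then, for every $q$,
$$\inf_{\tilde P}\sup_{P^\star\in\mathcal M}\mathbb E\|\tilde P-P^\star\|_2^2\gtrsim\delta_n(\gamma^\star).$$
This holds even on the subclass where $Y=(Z_k,0,\dots,0)$ and every $F_v$ is jointly $(\beta_v,K)$-smooth.

For $q=1$, both bounds also hold for the squared $L_2(\mu)$ risk of estimating $\mathbb E[Y\mid X]$. The upper bound is then attained by least squares for $(1-Y)/2$ over $\mathcal N_n(\gamma^\star)$.

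**Remark 4.3.** If no $d_v$ equals one, then $\gamma(\boldsymbol\beta,\mathbf d)=\min_v\beta_v/d_v$. This is the usual compositional exponent with all noisy inputs deleted from the count. If all $k$ nodes have $(\beta_v,d_v)=(\beta,1)$, then
$$\gamma(\boldsymbol\beta,\mathbf d)=\beta-\frac12+\frac1{2k}.$$

The upper bound rests on an approximation result. Let $\mathcal R$ be the class of all functions
$$m(x)=\mathbb E[\phi(Z,\Xi)\mid X=x],$$
where the nodes satisfy Condition 4.1(a), $\phi$ is measurable with values in $[0,1]$, and each $\phi(\cdot,\xi)$ has axis variation at most $K$. By Condition 4.1(b), $x\mapsto P_x(H)$ belongs to $\mathcal R$ for all $P\in\mathcal M$ and all $H$.

**Proposition 4.4.** For $\epsilon\le1/4$, every $m\in\mathcal R$ is within $\epsilon$, in sup-norm, of a network in
$$\mathcal N\big(\epsilon^{-1/\gamma^\star}\log^C(1/\epsilon),\ C\log(1/\epsilon),\ \epsilon^{-C}\big).$$

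The proof explains (4.1). The function $m$ is an integral of a product of node densities, each depending on one block of features. Passing from CDFs to densities costs one derivative per node. The product is a Jacobian determinant, so integration by parts recovers that derivative at any one node. Sampling the integral then saves the equivalent of $d_v/2$ derivatives at each other node. This covers the loss exactly when $d_v\ge2$.

### 4.2 Adaptation by Energy-Loss Generators

The next estimator has a single noise input and no representation of the hidden nodes.

**Theorem 4.5.** Let $P^\star\in\mathcal M$ with $q=1$ and $Y=Z_k$. Suppose $F_k(\cdot\,;\xi)$ is jointly $(\beta_k,K)$-smooth for every $\xi$. Put
$$\gamma^+=\gamma_0\wedge\gamma\big(\boldsymbol\beta,(d_1,\dots,d_{k-1},d_k+1)\big).$$
If $m_1\ge1/\delta_n(\gamma^+)$, every $\delta_{\rm opt}$-minimizer $\hat g$ of $\mathsf R_{n,m_1}$ over $\mathcal N_n(\gamma^+)$ satisfies
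$$\mathbb E\|P^{\hat g}-P^\star\|_2^2\le\delta_n(\gamma^+)\log^Cn+2\delta_{\rm opt}.$$

Suppose that $d_k=0$, no $d_v$ equals one, and $\beta_k\ge\gamma^\star+1/2$. Then every ratio defining $\gamma^+$ is at least $\gamma^\star$, so $\gamma^+=\gamma^\star$. The generator thus attains the lower bound of Theorem 4.2(ii), up to logarithms and $\delta_{\rm opt}$. The requirement on $\beta_k$ is automatic if all $\beta_v$ equal $\beta$, because then $\gamma^\star\le\beta/2\le\beta-1/2$.

For generators that are themselves noisy compositions, the parameter count can be unrestricted.

**Theorem 4.6.** Suppose $\gamma^\star\ge1/2$. Let $\mathcal G\subseteq\mathcal M$ be nonempty, and let $\tilde P$ be a $\delta_{\rm opt}$-minimizer of $\mathsf R_n$ over $\mathcal G$. For every $q$ and every conditional law $P^\star$ on the unit ball,
$$\mathbb E\|\tilde P-P^\star\|_2^2\le2\inf_{P\in\mathcal G}\|P-P^\star\|_2^2+\delta_n(\gamma^\star)\log^Cn+2\delta_{\rm opt}.$$

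### 4.3 Comparison with Linear Estimators

Let $q=1$. An estimator of the conditional mean or CDF is *linear* if it has the form $\sum_ia_i(x)Y_i$ or $\sum_ia_i(x)1\{Y_i\le\cdot\}$, with weights that may depend on $X_1,\dots,X_n$. Kernel, nearest-neighbor, local polynomial and sparse-grid least squares estimators with fixed tuning are linear. CDF error is measured in $L_2[-1,1]$.

**Theorem 4.7.** Let $\mu$ be uniform and $p\ge\sum_vd_v$. Every linear estimator has worst-case squared risk $\gtrsim\delta_n(\gamma_{\rm lin})$ over $\mathcal M$, where
$$\gamma_{\rm lin}=\frac{1+\sum_{v:\,d_v\ge1}(\beta_v-1)}{\sum_vd_v}.$$
This holds even if the features are known blocks of coordinates and $\Xi$ is constant.

**Remark 4.8 (Scope).** The constants and logarithmic powers grow with $k$, and $K$ grows as the hidden noise shrinks. We do not treat vanishing noise or the cost of optimization. Our networks are sparse, whereas those of Chai, Fan and Gu are fully connected. Theorem 4.5 concerns scalar responses only. For vector responses, the guarantees are Theorems 4.2 and 4.6.

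# Appendices

## A Proof of Proposition 4.4

Write $\Omega=[0,1]^k$, $\partial_i=\partial/\partial z_i$ and $\gamma=\gamma(\boldsymbol\beta,\mathbf d)$. Given the features and $\Xi$, the vector $Z$ has density $\prod_v\partial_vF_v$. Hence $m(x)=\bar m(f_1(x),\dots,f_k(x))$, where
$$\bar m(w)=\mathbb E_\Xi\int_\Omega\phi(z,\Xi)\prod_{v=1}^k\partial_vF_v(z,w_v;\Xi)\,dz,\qquad w\in\prod_v[0,1]^{d_v}.\tag{A.1}$$

### A.1 Integration by Parts

**Lemma A.1.** Let $\phi,G_1,\dots,G_k$ be Lipschitz on $\Omega$. Suppose each $G_v$ depends only on $z_1,\dots,z_v$ and is constant on each of the faces $z_v=0$ and $z_v=1$. Suppose both constants are zero for $v=c$. Then
$$\int_\Omega\phi\prod_v\partial_vG_v\,dz=-\sum_\pi\operatorname{sgn}(\pi)\int_\Omega(\partial_{\pi(c)}\phi)\,G_c\prod_{v\ne c}\partial_{\pi(v)}G_v\,dz,\tag{A.2}$$
where $\pi$ ranges over the permutations of $\{1,\dots,k\}$.

*Proof.* Extend the functions to $\mathbb R^k$ by composing them with the projection onto $\Omega$. Let $\chi$ be a compactly supported smooth function equal to one on $\Omega$. Define $\Psi_c=\chi\phi G_c$, and $\Psi_v=G_v$ for $v\ne c$.

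We have $\int_{\mathbb R^k}\det D\Psi=0$. For smooth maps, this follows by expanding along row $c$ and integrating by parts, since the cofactor row is divergence-free and $\Psi_c$ has compact support. The Lipschitz case follows by mollification and dominated convergence.

Outside $\Omega$, some $z_v$ lies outside $[0,1]$. Then $\Psi_v$ is locally constant, so the determinant vanishes. Inside $\Omega$, row $c$ equals $\phi\nabla G_c+G_c\nabla\phi$. The first term contributes $\phi\det DG=\phi\prod_v\partial_vG_v$, because $DG$ is triangular. Expanding the determinant for the second term gives (A.2). ∎

A measurable $\phi:\Omega\to[0,1]$ with axis variation at most $K$ is an $L_1$ limit of smooth $[0,1]$-valued functions satisfying
$$\int_\Omega|\partial_i\phi|\,dz\le K\quad\text{for all }i.\tag{A.3}$$
To see this, extend $\phi$ by projection and mollify. Both operations preserve the variation bound on axis-parallel lines.

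Apply (A.2) with $G_c=F_c(\cdot,w_c;\xi)-F_c(\cdot,w'_c;\xi)$, and $G_v=F_v(\cdot,w_v;\xi)$ for $v\ne c$. Since $\beta_c\ge1$, we have $\|G_c\|_\infty\lesssim\|w_c-w'_c\|$. Using (A.3), passing to the limit and averaging over $\Xi$ shows that
$$\bar m\text{ is }C\text{-Lipschitz}.\tag{A.4}$$

### A.2 Multilevel Blocks

Put $r=\lceil\max_v\beta_v\rceil$. Let $V^d_j$ be the continuous functions on $[0,1]^d$ that are polynomials of degree at most $r$ in each variable on every dyadic cube of side $2^{-j}$. These spaces are nested, and $\dim V_j^d\asymp2^{dj}$.

Let $\Pi_j$ be Lagrange interpolation onto $V^d_j$ on the grid of spacing $2^{-j}/r$. It is local, reproduces polynomials of degree $r$, and satisfies $\|\Pi_jf\|_\infty\le C\max_{\rm grid}|f|$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Taylor's theorem gives
$$\|f-\Pi_jf\|_\infty+\|\Delta_jf\|_\infty\le C2^{-sj}\|f\|_{C^s},\qquad0\le s\le r.\tag{A.5}$$

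For $\mathbf j=(j_1,\dots,j_k)$, let $\bar m_{\mathbf j}$ be the result of applying $\Delta_{j_v}$ to $\bar m$ in the variable $w_v$, for every $v$. When $d_v=0$, only $j_v=0$ occurs and $\Delta_0$ is the identity. Define
$$\mathcal D_{\mathbf j}=\Big\{\prod_vb_v(w_v):\ b_v\in V^{d_v}_{j_v},\ \|b_v\|_\infty\le1\Big\}.$$

**Lemma A.2.** We have $\bar m_{\mathbf j}\in A_{\mathbf j}\operatorname{conv}(\mathcal D_{\mathbf j})$, where
$$A_{\mathbf j}=C\,2^{-\max_vj_v-\sum_v(\beta_v-1)j_v}.$$

*Proof.* The convex hull is a symmetric compact subset of a finite-dimensional space. It is closed under limits and expectations. We may therefore fix $\Xi=\xi$ and assume that $\phi$ is smooth and satisfies (A.3).

Let $G_v(z;w_v)=[\Delta_{j_v}F_v(z,\cdot\,;\xi)](w_v)$. This is a finite linear combination of the functions $F_v(z,a;\xi)$ over grid points $a$. By (A.1),
$$\bar m_{\mathbf j}(w)=\int_\Omega\phi\prod_v\partial_vG_v(z;w_v)\,dz.$$
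For almost every $z$, these finitely many functions are all differentiable. At such $z$, both $G_v(z;\cdot)$ and $\partial_iG_v(z;\cdot)$ belong to $V^{d_v}_{j_v}$. Condition 4.1(a) and (A.5) give
$$\|G_v(z;\cdot)\|_\infty\lesssim2^{-\beta_vj_v},\qquad\|\partial_iG_v(z;\cdot)\|_\infty\lesssim2^{-(\beta_v-1)j_v}.$$
This proves the claim for $\mathbf j=0$.

Otherwise, choose $c$ with $j_c=\max_vj_v\ge1$. The function $G_v$ equals $0$ on the face $z_v=0$. On the face $z_v=1$ it equals $\Delta_{j_v}1=1\{j_v=0\}$. Thus Lemma A.1 applies. Its right side integrates elements of $C2^{-\beta_cj_c-\sum_{v\ne c}(\beta_v-1)j_v}\mathcal D_{\mathbf j}$ against signed weights of total mass at most $k!K$. ∎

### A.3 The Cost of One Block

Write $N_{\max}=\max_v2^{d_vj_v}$ and $N_{\rm all}=\prod_v2^{d_vj_v}$.

**Lemma A.3.** If $0<\eta\le A_{\mathbf j}$, then
$$\min\{N_{\rm all},\ N_{\max}(A_{\mathbf j}/\eta)^2\}\lesssim\eta^{-1/\gamma}.$$

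*Proof.* Choose $c$ with $d_c\ge1$ and $N_{\max}=2^{d_cj_c}$.

Suppose first that $\gamma\le1/2$. Since $A_{\mathbf j}\lesssim2^{-\beta_cj_c}\le N_{\max}^{-\gamma}$,
$$N_{\max}(A_{\mathbf j}/\eta)^2\le N_{\max}(A_{\mathbf j}/\eta)^{1/\gamma}\lesssim\eta^{-1/\gamma}.$$

Now let $\gamma>1/2$, and put $a_v=(\gamma-\frac12)d_v-(\beta_v-1)$. If $d_v=0$, then $a_v\le0$. If $d_v\ge2$, then $a_v\le1-d_v/2\le0$, because $\gamma d_v\le\beta_v$. Hence $I^+=\{v:a_v>0\}$ contains only nodes with $d_v=1$.

For any $c'$ with $d_{c'}\ge1$, the definition (4.1), applied to $c'$ and $I^+\setminus\{c'\}$, gives
$$a_{c'}+\frac{d_{c'}}2+\sum_{v\in I^+\setminus\{c'\}}a_v\le1.$$
Taking $c'\in I^+$, if that set is nonempty, shows that $\sum_v(a_v)_+\le1$. Together with the choice $c'=c$, this yields
$$(a_c+d_c/2)_++\sum_{v\ne c}(a_v)_+\le1.$$
Therefore $\sum_va_vj_v+d_cj_c/2\le\max_vj_v$, which says that $N_{\rm all}^{\gamma-1/2}N_{\max}^{1/2}A_{\mathbf j}\lesssim1$.

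Finally, bound the minimum by the geometric mean with weights $1-\frac1{2\gamma}$ and $\frac1{2\gamma}$. That mean equals $(N_{\rm all}^{\gamma-1/2}N_{\max}^{1/2}A_{\mathbf j}/\eta)^{1/\gamma}\lesssim\eta^{-1/\gamma}$. ∎

### A.4 Construction of the Network

Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $\eta=\epsilon/(J+1)^k$. The blocks with $\max_vj_v\le J$ sum to $\Pi_J\bar m$. By (A.4) and (A.5), this sum is within $C\epsilon$ of $\bar m$. Discard the blocks with $A_{\mathbf j}<\eta$. Each remaining block has two representations.

*Full expansion.* The block is a combination of $O(N_{\rm all})$ products of Lagrange basis functions, with bounded coefficients.

*Sampling.* By Lemma A.2, $\bar m_{\mathbf j}=A_{\mathbf j}\mathbb E[b]$ for a random $b\in\mathcal D_{\mathbf j}$. Average $R$ independent copies of $A_{\mathbf j}b$, and apply Hoeffding's inequality at the $O(N_{\rm all})$ grid points. Some realization has error at most $CA_{\mathbf j}\sqrt{\log(2N_{\rm all})/R}$ on the grid. The error lies in $\bigotimes_vV^{d_v}_{j_v}$, so stability of interpolation extends this bound to the whole cube. Thus $R\lesssim J(A_{\mathbf j}/\eta)^2$ products give error at most $\eta$. Each product has $k$ factors, and each factor combines $O(N_{\max})$ basis functions with coefficients bounded by one.

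Choose the cheaper representation for each block. By Lemma A.3, we obtain an approximation of $\bar m$ with error $C\epsilon$ that uses at most $\epsilon^{-1/\gamma}\log^C(1/\epsilon)$ basis evaluations and multiplications.

Each univariate basis function is one of finitely many fixed polynomials in two quantities of the form $0\vee(2^jw-i)\wedge1$. ReLU units compute these quantities exactly. Replace every multiplication by the network in (N2), with accuracy a sufficiently high power of $\epsilon$. All factors are bounded, the multiplication depth is bounded, and the number of terms is polynomial in $1/\epsilon$. Hence the added error is at most $\epsilon$. The resulting network has depth $O(\log(1/\epsilon))$, size at most $\epsilon^{-1/\gamma}\log^C(1/\epsilon)$ and parameters bounded by $\epsilon^{-C}$.

Finally, approximate each piece of each feature by (N3), clipping intermediate values to $[0,1]$. The pieces are Lipschitz, so the features are approximated within $C\epsilon$ with size $O(\epsilon^{-1/\gamma_0}\log(1/\epsilon))$. By (A.4), composing the two networks gives total error $C\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

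## B Proofs of the Upper Bounds

### B.1 Two Auxiliary Lemmas

The first lemma is a standard least squares bound. Let $T$ take values in the unit ball of a separable Hilbert space, and put $m^\star(x)=\mathbb E[T\mid X=x]$. Let $\mathcal F$ be a class of maps into that ball, and define
$$\ell_m=\|m(X)-T\|^2-\|m^\star(X)-T\|^2,\qquad\Gamma(\mathcal F)=\mathbb E\sup_{m\in\mathcal F}(\mathbb P-2\mathbb P_n)\ell_m .$$
Here $\mathbb P$ and $\mathbb P_n$ are the population and sample means. Note that $\mathbb P\ell_m=\mathbb E\|m(X)-m^\star(X)\|^2$.

Suppose $\hat m$ minimizes $\mathbb P_n\ell_m$ over $\mathcal F$ up to a possibly random error $\zeta$. Writing $\mathbb P=(\mathbb P-2\mathbb P_n)+2\mathbb P_n$ gives
$$\mathbb E\,\mathbb P\ell_{\hat m}\le\Gamma(\mathcal F)+2\inf_{m\in\mathcal F}\mathbb P\ell_m+2\mathbb E\zeta.\tag{B.1}$$

**Lemma B.1.** Let $\mathsf h(u)$ be the logarithm of twice the covering number of $\mathcal F$ at radius $u$, in the metric $\sup_x\|m(x)-m'(x)\|$. Take $u_0\in[1/n,1]$, put $u_i=2^{-i}u_0$, and let $i_*$ be the first index with $u_{i_*}\le1/n$. Then
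$$\Gamma(\mathcal F)\lesssim u_0^2+\frac{\mathsf h(u_0)}n+\frac1{\sqrt n}\sum_{i=1}^{i_*}u_i\sqrt{\mathsf h(u_i)}.$$
In particular, $\Gamma(\mathcal F)\lesssim\mathsf h(1/n)/n$.

*Proof.* We have $|\ell_m-\ell_{m'}|\le4\|m(X)-m'(X)\|$. Hence $|\ell_m|\le8$ and $\mathbb P\ell_m^2\le16\,\mathbb P\ell_m$.

Let $m^{(i)}$ be a nearest point to $m$ in a minimal $u_i$-net. Since $\mathbb P\ell_m\ge\frac12\mathbb P\ell_{m^{(0)}}-u_0^2$,
$$(\mathbb P-2\mathbb P_n)\ell_m\le\Big\{2(\mathbb P-\mathbb P_n)\ell_{m^{(0)}}-\tfrac12\mathbb P\ell_{m^{(0)}}\Big\}+u_0^2+2(\mathbb P-\mathbb P_n)(\ell_m-\ell_{m^{(0)}}).$$
By Bernstein's inequality, the braced term exceeds $t$ with probability at most $e^{-nt/C}$ at each net point. Its expected maximum is therefore $O(\mathsf h(u_0)/n)$.

Telescope the last term along the $m^{(i)}$. Link $i$ is bounded by $12u_i$ and ranges over at most $e^{2\mathsf h(u_i)}$ functions. By Hoeffding's maximal inequality, it contributes $O(u_i\sqrt{\mathsf h(u_i)/n})$. The remainder is $O(1/n)$. ∎

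**Lemma B.2.** We have $\nu(|b|\le b_n)\le2\sqrt{\pi\log n}$. Every law $Q$ on the unit ball satisfies
$$\int_{|b|>b_n}\big(Q(H)-1\{b>0\}\big)^2d\nu\le2/n.$$

*Proof.* The first quantity is at most $2c_qb_n$. For the second, bound the square by the absolute value and use the spherical cap bound $\Pr(|\theta_1|\ge t)\le2e^{-qt^2/2}$. The integral is then at most
$$c_q\int_{b_n}^\infty2e^{-qt^2/2}dt\le\frac{2c_q}{nqb_n}\le\frac2n.\qquad∎$$

### B.2 Proof of Theorem 4.2(i)

Fix $H$ with $|b|\le b_n$, and take $T=1_H(Y)$. Its regression function belongs to $\mathcal R$. By Proposition 4.4, the net of $\mathcal N_n(\gamma^\star)$ contains a function with squared error $O(\delta_n(\gamma^\star))$. Then (N1), Lemma B.1 and (B.1) give
$$\mathbb E\int\{\hat m_H(x)-P^\star_x(H)\}^2\mu(dx)\le\delta_n(\gamma^\star)\log^Cn.$$
Integrate over $H$, using Lemma B.2 for both ranges of $b$. The projection (3.1) cannot increase the distance to $P^\star_x$, so (i) follows.

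For the conditional mean, observe that
$$\mathbb E[(1-Y)/2\mid Z=z,\Xi=\xi]=\frac12\int_{-1}^1\kappa((-\infty,b]\mid z,\xi)\,db.$$
This function has axis variation at most $K$. The same least squares argument therefore applies to $T=(1-Y)/2$. ∎

### B.3 Proof of Theorem 4.5

**Approximating the CDF.** Let $F^\star(x,y)=P^\star_x([0,y])$, and regard $y\in[0,1]$ as an additional covariate. Replace node $k$ by a new node $Z'_k$. It is uniform on $[0,\frac12]$ with probability $F_k(Z_1,\dots,Z_{k-1},y,W_k;\Xi)$, and uniform on $[\frac12,1]$ otherwise.

The CDF of $Z_k'$ is affine in this probability, with coefficients that are Lipschitz in $z_k$. By joint smoothness of $F_k$, it satisfies Condition 4.1(a) with constant $C$ and the $d_k+1$ features $(W_k,y)$. Moreover, $F^\star(x,y)=\Pr(Z'_k\le\frac12\mid x,y)$. Proposition 4.4 thus gives a network $\tilde F$ of size $\epsilon^{-1/\gamma^+}\log^C(1/\epsilon)$ with $\|\tilde F-F^\star\|_\infty\le\epsilon$.

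**Inverting the CDF.** Put $y_0=1/2$ and $J=\lceil\log_2(1/\epsilon)\rceil$. For $1\le j\le J$, define
$$y_j=y_{j-1}+2^{-j-1}\Big[(-1)\vee\frac{u-\tilde F(x,y_{j-1})}\epsilon\wedge1\Big],\qquad g(x,u)=y_J.$$
All iterates lie in $[0,1]$. The set $E=\{y\in[0,1]:|F^\star(x,y)-u|\le2\epsilon\}$ is a nonempty closed interval.

We claim that $\operatorname{dist}(y_j,E)\le2^{-j-1}$. This holds for $j=0$. If $y_{j-1}\in E$, the next step has length at most $2^{-j-1}$. Otherwise it has length exactly $2^{-j-1}$ and points toward $E$. In both cases the claim follows by induction.

Since $F^\star(x,\cdot)$ is $K$-Lipschitz, we obtain $|F^\star(x,g(x,u))-u|\le C\epsilon$. By monotonicity,
$$\{U<F^\star(x,y)-C\epsilon\}\subseteq\{g(x,U)\le y\}\subseteq\{U\le F^\star(x,y)+C\epsilon\}.$$
The CDF $F_g$ of the generator therefore satisfies $\|F_g-F^\star\|_\infty\le C\epsilon$. The generator uses $J$ copies of $\tilde F$, so it belongs to $\mathcal N_n(\gamma^+)$ when $\epsilon=\delta_n(\gamma^+)^{1/2}/4$.

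**Estimation and simulation errors.** Apply Lemma B.1 in $L_2[0,1]$, with $T=1\{Y\le\cdot\}$ and the maps $x\mapsto F_g(x,\cdot)$. We have
$$\int(F_g-F_{g'})^2dy\le\int|F_g-F_{g'}|\,dy\le\|g-g'\|_\infty.$$
Let $\mathsf h$ be the logarithm of twice the size of a minimal $n^{-2}$-net of $\mathcal N_n(\gamma^+)$. By (N1), $\Gamma\lesssim\mathsf h/n\le\delta_n(\gamma^+)\log^Cn$.

Given the data, $\mathsf R_{n,m_1}(g)$ is an average of $nm_1$ independent bounded terms, with mean $\mathsf R_n(P^g)$. Each term is Lipschitz in $g$. Hoeffding's maximal inequality on the same net gives
$$\mathbb E\sup_g|\mathsf R_{n,m_1}(g)-\mathsf R_n(P^g)|\lesssim\sqrt{\frac{\mathsf h}{nm_1}}+\frac1{n^2}\lesssim\frac{\mathsf h}n+\frac1{m_1}.$$
Now apply (B.1), with $\zeta$ equal to $\delta_{\rm opt}$ plus twice this supremum. ∎

### B.4 Proof of Theorem 4.6

Proposition 4.4 and (N1) show that $\mathcal R$ has entropy $\mathsf h(u)\lesssim u^{-1/\gamma^\star}\log^C(4/u)$ for $u\le1$. Use Lemma B.1 with $u_0=\delta_n(\gamma^\star)^{1/2}$. Since $\gamma^\star\ge1/2$, each term of its sum contributes at most
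$$n^{-1/2}u_0^{1-1/(2\gamma^\star)}\log^Cn=\delta_n(\gamma^\star)\log^Cn.$$
There are $O(\log n)$ terms. Hence $\Gamma(\mathcal R)\le\delta_n(\gamma^\star)\log^Cn$ for every response $T=1_H(Y)$.

By (2.1), the excess energy loss
$$\mathcal L_P=D(P_X,\delta_Y)-D(P^\star_X,\delta_Y)$$
is the $\nu$-integral of the excess square losses of the functions $x\mapsto P_x(H)$. These functions belong to $\mathcal R$. By Lemma B.2, the range $|b|>b_n$ contributes $O(1/n)$, uniformly in $P$ and the observation. On the other range, move the supremum over $P$ inside the integral. This gives
$$\mathbb E\sup_{P\in\mathcal G}(\mathbb P-2\mathbb P_n)\mathcal L_P\le\delta_n(\gamma^\star)\log^Cn.$$
The argument for (B.1) completes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 A Testing Bound

Fix a nonzero $C^\infty$ function $\psi$ with values in $[0,1]$ and support in $(0,1)$. For integers $\omega\ge1$ and $d\le p$, and $\mathbf i\in\{0,\dots,\omega-1\}^d$, put $\psi_{\mathbf i}(x)=\prod_{a\le d}\psi(\omega x_a-i_a)$. For a sign array $\tau$, consider the conditional density
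$$p_\tau(y\mid x)=1+\lambda\sum_{\mathbf i}\tau_{\mathbf i}\psi_{\mathbf i}(x)\cos(\pi y),\qquad y\in[0,1].\tag{C.1}$$

**Lemma C.1.** Fix $\gamma>0$ and $\rho_0\in(0,1/4]$. Let $\omega=\lceil n^{1/(d(2\gamma+1))}\rceil$ and $\lambda=\rho_0\omega^{-\gamma d}$. Under the uniform design, every estimator of the conditional CDF or mean has squared risk $\gtrsim\rho_0^2\delta_n(\gamma)$, on average over uniformly distributed $\tau$.

*Proof.* The densities are at least $1/2$. If two arrays differ in one sign, the Kullback–Leibler divergence between the sample laws is at most $8n\lambda^2\omega^{-d}\le1/2$. By Pinsker's inequality, every test of that sign has average error at least $1/4$.

On the corresponding cell, the two targets have squared distance of order $\lambda^2\omega^{-d}$. For the mean, this uses $\int_0^1y\cos(\pi y)\,dy\ne0$. Choosing the target nearer to the estimator defines a test. Hence the average risk on each cell is $\gtrsim\lambda^2\omega^{-d}$. Summing over the $\omega^d$ cells proves the claim. ∎

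By (2.1), placing these laws on the first axis of $\mathbb R^q$ preserves their distances. The lemma therefore holds for the energy risk in every dimension $q$.

### C.2 A Chain of Noisy Nodes

Let $B$ be a nonempty set of nodes with $d_v\ge1$, and put $d=\sum_{v\in B}d_v$. Give these nodes disjoint blocks of the first $d$ coordinates as features. Define
$$b_v(w_v,\xi)=\sum_{i\in\{0,\dots,\omega-1\}^{d_v}}s_{v,i}(\xi)\psi_i(w_v),\qquad|s_{v,i}|\le1.$$

Arrange $B\cup\{k\}$ in increasing order, and let $v^-$ denote the predecessor of $v$. Put $\omega_v=1$ for $v\in\{\max B,k\}$, and $\omega_v=\omega$ for the other nodes of $B$. Give node $v\in B\cup\{k\}$ the conditional density
$$1+\alpha_v\cos(\pi\omega_{v^-}z_{v^-})\cos(\pi\omega_vz_v),$$
omitting the first cosine for the first node. Here $\alpha_v=\rho\,\omega^{-\beta_v}\omega_vb_v(w_v,\xi)$ for $v\in B$, and $\alpha_k=\rho$ if $k\notin B$. All other nodes are independent and uniform.

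For $v\in B$, the CDF is
$$z_v+\frac\rho\pi\,\omega^{-\beta_v}b_v(w_v,\xi)\cos(\pi\omega_{v^-}z_{v^-})\sin(\pi\omega_vz_v).$$
Derivatives of order $s$ of the second term are $O(\rho\,\omega^{s-\beta_v})$. If $k\notin B$, the CDF of node $k$ does not involve $\omega$. Hence, for a small constant $\rho$, all densities are positive and every $F_v$ is jointly $(\beta_v,2)$-smooth. With $Y=(Z_k,0,\dots,0)$, Condition 4.1 holds.

Integrate along the chain, using $\int_0^1\cos(\pi jz)\,dz=0$ and $\int_0^1\cos^2(\pi jz)\,dz=1/2$ for integers $j\ge1$. The density of $Z_k$ given $X=x$ is
$$1+\rho'\,\omega^{-1-\sum_{v\in B}(\beta_v-1)}\sum_{\mathbf i}\mathbb E\Big[\prod_{v\in B}s_{v,i_v}(\Xi)\Big]\psi_{\mathbf i}(x)\cos(\pi y),\tag{C.2}$$
where $\mathbf i=(i_v)_{v\in B}$ and $\rho'\in(0,1/4]$ is a constant.

### C.3 Proof of Theorem 4.2(ii)

Let $(c,I)$ attain the minimum in (4.1), and take $B=I\cup\{c\}$, so that $d=d_c+|I|$. Let $\Xi$ consist of independent uniform signs $s_{v,i}$, for $v\in I$ and $0\le i<\omega$.

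We claim that, for every sign array $\tau$, there are functions $s_{c,i}(\Xi)$ bounded by one such that
$$\mathbb E\prod_{v\in B}s_{v,i_v}=(3\omega)^{-|I|/2}\tau_{\mathbf i}\quad\text{for all }\mathbf i.\tag{C.3}$$
If $I$ is empty, take $s_{c,i}=\tau_i$. Otherwise, fix $i_c$ and consider the random variables
$$S_t=\sum_{\mathbf i_I}t_{\mathbf i_I}\prod_{v\in I}s_{v,i_v}.$$
We have $\mathbb ES_t^2=\|t\|_2^2$. For a single sum of signs, the fourth moment is at most three times the squared second moment. Applying this one node at a time, with Minkowski's inequality, gives $\mathbb ES_t^4\le3^{|I|}\|t\|_2^4$. Hölder's inequality then yields $\mathbb E|S_t|\ge3^{-|I|/2}\|t\|_2$.

By Cauchy–Schwarz, the linear functional
$$S_t\mapsto(3\omega)^{-|I|/2}\sum_{\mathbf i_I}t_{\mathbf i_I}\tau_{(i_c,\mathbf i_I)}$$
thus has norm at most one on this subspace of $L_1$. By the Hahn–Banach theorem, it is represented by a function $s_{c,i_c}$ bounded by one. This proves (C.3).

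Substituting (C.3) into (C.2) shows that $\mathcal M$ contains the entire family (C.1), with
$$\lambda=3^{-|I|/2}\rho'\,\omega^{-\beta_c-\sum_{v\in I}(\beta_v-1/2)}=3^{-|I|/2}\rho'\,\omega^{-\gamma(\boldsymbol\beta,\mathbf d)\,d}.$$
Lemma C.1 gives a lower bound of order $\delta_n(\gamma(\boldsymbol\beta,\mathbf d))$.

It remains to treat $\gamma_0$ when $l\ge1$. Choose $(\beta,t)\in\mathcal P$ with $\beta/t=\gamma_0$, and a node $c$ with $d_c\ge1$. Let its first feature be
$$w_{c,1}=\frac12+\rho\,\omega^{-\beta}\sum_{\mathbf i}\tau_{\mathbf i}\psi_{\mathbf i}(x_1,\dots,x_t),$$
and let its density be $1+\rho(w_{c,1}-\frac12)\cos(\pi z_c)$. If $c<k$, give node $k$ the density $1+\rho\cos(\pi z_c)\cos(\pi z_k)$. Let the other nodes be uniform.

For small $\rho$, this construction is admissible and produces (C.1), with $d=t$ and $\lambda$ a constant multiple of $\omega^{-\gamma_0t}$. Lemma C.1 gives a lower bound of order $\delta_n(\gamma_0)$. The larger of the two bounds has order $\delta_n(\gamma^\star)$, for both the conditional law and the conditional mean. ∎

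### C.4 Proof of Theorem 4.7

Take $B=\{v:d_v\ge1\}$, and let all $s_{v,i}$ be fixed signs. By (C.2), $\mathcal M$ contains (C.1) with $\lambda=\rho'\omega^{-\gamma_{\rm lin}d}$ for every product array $\tau_{\mathbf i}=\prod_{v\in B}s_{v,i_v}$.

Given $x$ and $X_1,\dots,X_n$, the expected squared error of a linear estimator under (C.1) is a polynomial of degree at most two in $\tau$. This is because the responses are independent, and both the target and the law of each response are affine in $\tau$.

Now draw the signs $s_{v,i}$ independently and uniformly. The entries of the product array have mean zero and variance one, and they are pairwise uncorrelated. The average risk over product arrays therefore equals the average risk over all sign arrays. By Lemma C.1, the latter is $\gtrsim\delta_n(\gamma_{\rm lin})$. Some product array has at least this risk. ∎
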